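\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{When Does Averaging Help Curriculum Local SGD?\\ A Proof with One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vahidian et al.\ model federated curriculum learning as Local SGD with client biases that sum to zero. Their main theorem bounds the distance to the minimizer of a strongly convex objective. We show that the printed bound is false: all its additive errors are divided by the number of clients, and two-step examples rule this out. We then prove a corrected theorem under the same hypotheses, with the same contraction factor and a larger range of stepsizes. For constant parameters, its error floor is optimal up to an absolute constant. The proof expands one square and needs no estimate of client drift, no function values and no auxiliary lemma. We also correct the companion theorem on nonconvex objectives.
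\end{abstract}

\section{Introduction}

A curriculum presents easy examples before hard ones. In federated learning, Vahidian et al.~\cite{source} represent this by letting the bias of each client's gradient grow during training. Their main convergence result, Theorem~1 of~\cite{source}, treats strongly convex objectives through five lemmas. It follows the usual plan for Local SGD~\cite{stich,khaled}: derive a recursion for the average iterate, derive another for the drift of the clients around it, and substitute the solution of the second into the first.

\textbf{Contributions:} We replace the two recursions by one. The inequality printed in~\cite{source} cannot be proved, because it is false, so our theorem has a corrected right-hand side. We address three questions.

\medskip
\noindent\textbf{Q1:} \emph{Which part of the printed bound has to change?}

\noindent\textbf{Q2:} \emph{Can the benefit of averaging be proved without bounding the drift?}

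\noindent\textbf{Q3:} \emph{Do the hypotheses allow a smaller error than ours?}

\medskip
\noindent The answers are as follows.
\begin{itemize}
\item The factor $L/Q$ on the additive errors, where $Q$ is the number of participating clients, fails both for the noise and for the bias (Section~\ref{sec:counter}).
\item A single quadratic potential contracts at every local step, which proves the corrected theorem (Theorem~\ref{th:convex} and Section~\ref{sec:proof} of the supplement).
\item For constant stepsize and bias level, one-dimensional instances match our error floor up to an absolute constant (Section~\ref{sec:tight} of the supplement).
\end{itemize}

\section{Model Components}\label{sec:model}

\noindent\textbf{The iteration:} In round $t=0,\dots,T-1$, a set $S_t$ of $Q$ clients starts from $\theta_k^{(t,0)}=\hat\theta^{(t,0)}$. The updates are
\[
\theta_k^{(t,j+1)}=\theta_k^{(t,j)}-\alpha^{(t,j)}g_k^{(t,j)}\quad(0\le j\le J),
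\qquad
\hat\theta^{(t+1,0)}=\frac1Q\sum_{k\in S_t}\theta_k^{(t,J+1)} .
\]
The initial point and the stepsizes $\alpha^{(t,j)}\ge0$ are deterministic. Sums and products over $t,j$ run over all $T(J+1)$ steps. We omit the superscript $(t,j)$ when it is clear.

\medskip
\noindent\textbf{The oracle:} We use the biased gradient model of~\cite{source}.
\begin{assumption}\label{as:bias}
At each step, $g_k=\nabla f(\theta_k)+b_k^{(t,j)}(\theta_k)+n_k$, where
\[
\|b_k^{(t,j)}(\theta_k)\|^2\le B^{(t,j)},\qquad \sum_{k\in S_t}b_k^{(t,j)}(\theta)=0\quad\text{for every }\theta .
\]
Given the past, including $S_t$, the noises $n_k$ have mean zero and are uncorrelated across clients.
\end{assumption}
The absence of correlation is implicit in~\cite{source}, whose Lemma~2 uses it. Write $\bar b^{(t,j)}=\frac1Q\sum_k b_k^{(t,j)}(\theta_k)$. We say that the biases \emph{cancel} at a step if $\bar b^{(t,j)}=0$ almost surely. They always cancel when $j=0$, and they cancel at every step if they do not depend on $\theta$.

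\medskip
\noindent\textbf{The printed bound:} Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $\theta^*$. Put $R_t=\E\|\hat\theta^{(t,0)}-\theta^*\|^2$, and suppose that
\begin{equation}\label{eq:noise}
\E\big[\|n_k\|^2\mid\text{past}\big]\le M\|\nabla f(\theta_k)+b_k(\theta_k)\|^2+\sigma^2 .
\end{equation}
For $\alpha\le 1/(4(3+2M)L)$, Theorem~1 of~\cite{source} asserts
\begin{equation}\label{eq:printed}
R_T\le R_0\prod_{t,j}\Big(1-\frac{\alpha\mu}2\Big)
+\sum_{t,j}\frac LQ\Big[2\alpha^2\big((3+2M)B+3\sigma^3\big)+\frac{2\alpha B^2}{\mu}\Big].
\end{equation}

\section{Counterexamples}\label{sec:counter}

The powers $\sigma^3$ and $B^2$ in~\eqref{eq:printed} appear to be slips for $\sigma^2$ and $B$. The first two examples have $\sigma,B\in\{0,1\}$, so they refute either reading. Both take $T=J=L=1$, $M=0$ and $\alpha=1/12$, and start at $\theta^*=0\in\mathbb R$. We write $\theta_+=\max\{\theta,0\}$.

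\subsection{Effect of the noise}
Let $f'(\theta)=(\theta+\theta_+)/2$, with no bias and independent uniform noises $\pm1$. This is the piecewise quadratic used in~\cite{woodworth,glasgow}. After one step each client is uniform on $\{\pm\alpha\}$. After two steps its mean is $-\frac\alpha2(f'(\alpha)+f'(-\alpha))=-\alpha^2/4$. Hence $R_1\ge\alpha^4/16$ for every $Q$. The right side of~\eqref{eq:printed} is $12\alpha^2/Q$, which is smaller once $Q>27648$.

\subsection{Effect of the bias}
Let $f(\theta)=\theta^2/2$, with no noise. Give half of the clients the sign $s_k=1$ and the other half $s_k=-1$, and set
\[
b_k^{(0,0)}(\theta)=-s_k,\qquad b_k^{(0,1)}(\theta)=-s_k\sin\frac{\pi\theta}{2\alpha}.
\]
Assumption~\ref{as:bias} holds with $B=1$. The first step takes client $k$ to $\alpha s_k$, where its next bias is $-1$ whatever its sign. Thus $\hat\theta^{(1,0)}=\alpha$ and $R_1=1/144$. The right side of~\eqref{eq:printed} is $60/(144Q)$, which is smaller for even $Q\ge62$.

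In both examples the error stays bounded below while the claimed bound is $O(1/Q)$. Changing numerical constants, shifting an index or enlarging the $B^{(t,j)}$ to an increasing sequence therefore cannot repair~\eqref{eq:printed}. Two steps of the argument in~\cite{source} are responsible. When its Lemma~5 is summed over a round, the $1/Q$ from an average over clients is also applied to the noise and bias terms. In addition, the zero-sum condition is used for biases evaluated at different points.

\subsection{Effect of the noise without convexity}\label{sec:counternc}
For $\|\nabla f\|\le G$, $f\ge f_*$ and bounded noise variance, Theorem~2 of~\cite{source} gives a bound that does not involve $\sigma$. With $Q=1$, $J=0$ and constant $\alpha$, it reads
\[
\sum_{t=0}^T\|\nabla f(\hat\theta^{(t,0)})\|^2\le f(\hat\theta^{(0,0)})-f_*+4(T+1)\alpha^2LG^2 .
\]
Take $f=\sin$ and $\alpha=1/16$, start at $0$, and let the noise be uniform on $[-\pi/\alpha,\pi/\alpha]$. Every later iterate is uniform modulo $2\pi$, so the left side has mean at least $(T+1)/2$. The right side is $1+(T+1)/64$. The bound fails for large $T$, even if its left side is multiplied by $\alpha$.

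\section{Theoretical Analysis and Convergence Guarantees}

\noindent\textbf{One Potential.} We track
\[
\|\text{mean of the clients}-\theta^*\|^2+\lambda\cdot(\text{variance across clients}),
\]
where $\lambda$ is $2L$ times the sum of the stepsizes remaining in the round, capped at $1$. At the start of a round the variance is zero, and at the end $\lambda$ is zero. At both times the potential therefore equals the squared error of the server.

\medskip
\noindent\textbf{No Drift Estimate.} Disagreement between clients adds at most $2\alpha L(1-\lambda)$ times the variance in one step. The decrease of $\lambda$ during that step offsets this amount, so the size of the variance is never needed. The supplement draws two conclusions.
\begin{enumerate}
\item With $\sigma^2$ and $B$ in place of $\sigma^3$ and $B^2$, the bound~\eqref{eq:printed} becomes true when $L/Q$ is replaced by $\min\{1,\,1/Q+2L\sum_{l>j}\alpha^{(t,l)}\}$ at steps where the biases cancel, and by $1$ at other steps. The $\sigma^2$ term keeps the smaller factor at every step.
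\item Without convexity, an ergodic bound holds once the gradients are weighted by the stepsizes and the noise and bias are included on the right.
\end{enumerate}

\section{Conclusion}
The strongly convex guarantee for curriculum Local SGD, once corrected, follows from a single one-step inequality. Averaging divides the noise of the last steps in a round by about $Q$. The zero-sum condition alone gives no such reduction for the bias.

\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\noindent{\Large\textbf{Supplementary Document}}

\medskip
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:theory} states and proves the two theorems, Section~\ref{sec:tight} gives matching lower bounds, and Section~\ref{sec:related} discusses earlier work.

\section{Preliminary}\label{sec:prelim}

If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then $\mu\le L$ and, for all $\theta$,
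\begin{equation}\label{eq:basic}
\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\max\big\{\mu\|\theta-\theta^*\|^2,\ \|\nabla f(\theta)\|^2/L\big\}.
\end{equation}
These are the textbook strong monotonicity and cocoercivity inequalities~\cite[Section~2.1]{nesterov}. The proof of Theorem~\ref{th:convex} uses nothing else about $f$.

For families of vectors $v=(v_k)_{k\in S_t}$ and $y=(y_k)_{k\in S_t}$, put $(v,y)=\frac1Q\sum_k\langle v_k,y_k\rangle$ and $|v|^2=(v,v)$. Let $\bar v$ be the mean of $v$, and let $v^\perp=(v_k-\bar v)_k$. For $0\le\lambda\le1$ define the positive semidefinite quadratic form
\begin{equation}\label{eq:phi}
\Phi_\lambda(v)=\|\bar v\|^2+\lambda|v^\perp|^2=(1-\lambda)\|\bar v\|^2+\lambda|v|^2\le|v|^2 .
\end{equation}
Its symmetric bilinear form is $\Phi_\lambda(v,y)=(v,y)-(1-\lambda)(v^\perp,y)$.

\section{Convergence Theory}\label{sec:theory}

Define $\lambda^{(t,j)}=\min\{1,\,2L\sum_{l=j}^J\alpha^{(t,l)}\}$, so that $\lambda^{(t,J+1)}=0$, and
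\[
q^{(t,j)}=\min\Big\{1,\ \frac1Q+\lambda^{(t,j+1)}\Big\},\qquad
p^{(t,j)}=\begin{cases}\lambda^{(t,j+1)}&\text{if the biases cancel at step }(t,j),\\ 1&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:convex}
Let Assumption~\ref{as:bias} hold, and suppose that
\begin{itemize}
\item $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz;
\item the noise obeys~\eqref{eq:noise};
\item every stepsize is at most $1/(4(1+M)L)$.
\end{itemize}
Then
\begin{equation}\label{eq:main}
R_T\le R_0\prod_{t,j}\Big(1-\frac{\alpha\mu}2\Big)+\sum_{t,j}w^{(t,j)}e^{(t,j)},
\qquad
e=q\,\alpha^2(2MB+\sigma^2)+2p\,\alpha\Big(\alpha+\frac1\mu\Big)B,
\end{equation}
where $w^{(t,j)}\le1$ is the product of the factors $1-\alpha\mu/2$ over all steps after $(t,j)$.
\end{theorem}

The $B^{(t,j)}$ are arbitrary, so both the client and the data curricula of~\cite{source} are covered. To compare with~\eqref{eq:printed}, note that
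\[
e\le\max\{p,q\}\Big[\alpha^2\big((2+2M)B+\sigma^2\big)+\frac{2\alpha B}{\mu}\Big].
\]
Thus~\eqref{eq:printed}, with its two powers corrected, holds with $\max\{p,q\}$ in place of $L/Q$. It holds exactly as printed if $\max\{p,q\}\le L/Q$, $\sigma^2\le6\sigma^3$ and $B\le B^2$ at every step. For constant $\alpha>0$ and $B$, the inequalities $\sum w\le2/(\alpha\mu)$ and $2\alpha(1+M)\le1/(2\mu)$ give
\begin{equation}\label{eq:floor}
R_T\le\Big(1-\frac{\alpha\mu}2\Big)^{T(J+1)}R_0+F,\qquad
F=\frac{2\alpha\sigma^2}{\mu}\min\Big\{1,\frac1Q+2\alpha LJ\Big\}+\frac{5B}{\mu^2}.
\end{equation}

\begin{theorem}\label{th:nonconvex}
Let Assumption~\ref{as:bias} hold, and suppose that
\begin{itemize}
\item $f\ge f_*$, $\|\nabla f\|\le G$ and $\nabla f$ is $L$-Lipschitz;
\item the noise obeys~\eqref{eq:noise} with $M=0$.
\end{itemize}
Put $A_t=\sum_j\alpha^{(t,j)}$ and $\Gamma_t^2=(G+\max_j\sqrt{B^{(t,j)}})^2+\sigma^2$. Then
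\[
\sum_tA_t\,\E\|\nabla f(\hat\theta^{(t,0)})\|^2\le f(\hat\theta^{(0,0)})-f_*+L\sum_t\Gamma_t^2A_t^2+G\sum_{t,j}\alpha^{(t,j)}\E\|\bar b^{(t,j)}\|.
\]
\end{theorem}

Since $A_t^2\le2\sum_j\alpha^{(t,j)}\sum_{l\ge j}\alpha^{(t,l)}$, the stepsize cross terms are those of~\cite{source}. The last sum vanishes when the biases cancel.

\subsection{Strongly Convex Problems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Fix a step $(t,j)$ and condition on the past. Write $\lambda=\lambda^{(t,j+1)}$ and $\Phi=\Phi_\lambda$. Consider the families $x_k=\theta_k-\theta^*$, $u_k=\nabla f(\theta_k)$ and $b_k=b_k(\theta_k)$, and put $D=(x,u)$. By~\eqref{eq:basic}, $\mu|x|^2\le D$ and $|u|^2\le LD$. The step takes $x$ to $x^+=x-\alpha(u+b+n)$, and $n$ has mean zero, so
\[
\E\Phi(x^+)=\Phi(x)-2\alpha\Phi(x,u)-2\alpha\Phi(x,b)+\alpha^2\Phi(u+b)+\alpha^2\E\Phi(n).
\]
The noises are uncorrelated, so $\E\|\bar n\|^2=\E|n|^2/Q$. Young's inequality, \eqref{eq:phi} and~\eqref{eq:noise} now bound the four terms:
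\begin{align*}
-2\Phi(x,u)&=-2D+2(1-\lambda)(x^\perp,u)\le-2D+\tfrac1{2L}|u|^2+2L(1-\lambda)^2|x^\perp|^2\\
&\le-\tfrac32D+2L(1-\lambda)|x^\perp|^2,\\
-2\Phi(x,b)&\le\tfrac\mu2\Phi(x)+\tfrac2\mu\Phi(b)\le\tfrac12D+\tfrac2\mu\Phi(b),\\
\Phi(u+b)&\le2\Phi(u)+2\Phi(b)\le2LD+2\Phi(b),\\
\E\Phi(n)&=\big(\lambda+\tfrac{1-\lambda}Q\big)\E|n|^2\le2MLD+q(2MB+\sigma^2).
\end{align*}
We have $2\alpha(1+M)L\le\frac12$ by hypothesis and $\Phi(b)\le pB$ by~\eqref{eq:phi}. Adding up,
\[
\E\Phi(x^+)\le\|\bar x\|^2+\big[\lambda+2\alpha L(1-\lambda)\big]|x^\perp|^2-\frac\alpha2D+e .
\]
Since $2\alpha L\le1$, the bracket is at most $\min\{1,\lambda+2\alpha L\}=\lambda^{(t,j)}$. Also $D\ge\mu|x|^2\ge\mu\Phi_{\lambda^{(t,j)}}(x)$. Therefore
\begin{equation}\label{eq:step}
\E\Phi_{\lambda^{(t,j+1)}}(x^+)\le\Big(1-\frac{\alpha\mu}2\Big)\Phi_{\lambda^{(t,j)}}(x)+e .
\end{equation}
At the start of round $t$ we have $x^\perp=0$, so the potential is $\|\hat\theta^{(t,0)}-\theta^*\|^2$. At the end we have $\lambda^{(t,J+1)}=0$, so it is $\|\hat\theta^{(t+1,0)}-\theta^*\|^2$. Taking total expectations and iterating~\eqref{eq:step} over all steps gives~\eqref{eq:main}.
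\end{proof}

\noindent\textbf{Correlated noise.} If the noises may be correlated across clients, the proof holds with $q=1$, because $\Phi(n)\le|n|^2$.

\medskip
\noindent\textbf{Lipschitz biases.} Suppose that every bias function is $\tau$-Lipschitz. The zero-sum condition at the mean iterate gives $\|\bar b\|\le\tau|x^\perp|$, so $\Phi(b)\le(1-\lambda)\tau^2|x^\perp|^2+\lambda B$. The coefficient of $\Phi(b)$ above is $2\alpha(\alpha+1/\mu)\le3\alpha/\mu$. The bracket thus becomes $\lambda+\alpha\Lambda(1-\lambda)$, where $\Lambda=2L+3\tau^2/\mu$. If also $\alpha\Lambda\le1$ at every step, then~\eqref{eq:main} holds with $\Lambda$ in place of $2L$ in the definition of $\lambda^{(t,j)}$, and with $p^{(t,j)}=\lambda^{(t,j+1)}$ throughout. Under this extra hypothesis, smaller stepsizes do reduce the bias error, as~\cite{source} suggests.

\subsection{Nonconvex Objectives}

This is the usual descent argument, as in~\cite{source,zhou}, with all error terms retained. We claim no new idea for it.

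\begin{proof}[Proof of Theorem~\ref{th:nonconvex}]
Fix $t$, and write $z=\hat\theta^{(t,0)}$, $z^+=\hat\theta^{(t+1,0)}$ and $\alpha_j=\alpha^{(t,j)}$. Since $\E\|g_k\|^2\le\Gamma_t^2$, the triangle inequality in $L^2$ gives $\E\|z^+-z\|^2\le\Gamma_t^2A_t^2$ and $\E\|\theta_k^{(t,j)}-z\|\le\Gamma_t\sum_{l<j}\alpha_l$. The second bound implies
\[
\E\langle\nabla f(z),\bar g^{(t,j)}\rangle\ge\E\|\nabla f(z)\|^2-GL\Gamma_t\sum_{l<j}\alpha_l-G\,\E\|\bar b^{(t,j)}\| .
\]
Substitute into the expectation of the smoothness inequality
\[
f(z^+)\le f(z)-\sum_j\alpha_j\langle\nabla f(z),\bar g^{(t,j)}\rangle+\frac L2\|z^+-z\|^2 .
\]
Use $G\le\Gamma_t$ and $\sum_j\sum_{l<j}\alpha_j\alpha_l\le A_t^2/2$, and sum over $t$.
\end{proof}

\section{Effect of noise and bias on the error floor}\label{sec:tight}

This section is not needed for the upper bounds. It shows that the hypotheses allow no floor of smaller order than the $F$ in~\eqref{eq:floor}.

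\begin{proposition}
There is an absolute constant $c>0$ with the following property. Let $J\ge1$, let $Q$ be even, and let $L\ge2\mu>0$, $B,\sigma,M\ge0$ and $0<\alpha\le1/(4(1+M)L)$. Then some one-dimensional instance satisfying the hypotheses of Theorem~\ref{th:convex} has $R_0=0$ and $\liminf_TR_T\ge cF$.
\end{proposition}

\begin{proof}
It suffices to match each of the two summands of $F$ by a separate instance. Every instance uses the same $Q$ clients in all rounds and starts at $\theta^*=0$. Put $\rho=1-\alpha\mu$.

\emph{Bias.} Take $f=\mu\theta^2/2$, no noise, and balanced signs $s_k$. Let $b_k^{(t,0)}=-s_k\sqrt B$. For $j\ge1$ let $b_k^{(t,j)}(\theta)=-s_k\sqrt B\operatorname{sign}(\theta-m^{(t,j)})$, where $m^{(t,j)}$ is the mean iterate, a deterministic number fixed by the earlier steps. Step $0$ puts the clients with $s_k=1$ above the mean and the others below it. At each later step all clients receive the bias $-\sqrt B$, and the gap between the two groups is multiplied by $\rho>0$. A round therefore maps the mean $m$ to $\rho^{J+1}m+(1-\rho^J)\sqrt B/\mu$. The server iterates converge to
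\[
\frac{1-\rho^J}{1-\rho^{J+1}}\cdot\frac{\sqrt B}\mu\ge\frac{\sqrt B}{2\mu}.
\]

\emph{Noise, when $1/Q\ge2\alpha LJ$.} Take the same $f$, no bias, and independent uniform noises $\pm\sigma$. Then $R_T\to\alpha^2\sigma^2/(Q(1-\rho^2))\ge\alpha\sigma^2/(2\mu Q)$, while the noise summand of $F$ is at most $4\alpha\sigma^2/(\mu Q)$.

\emph{Noise, when $1/Q<2\alpha LJ$.} Take $f'(\theta)=\mu\theta+(L-\mu)\theta_+$ and no bias. Define $H$, $\varepsilon$ and $a\ge0$ by
\[
H=\min\Big\{J,\frac1{4\alpha L}\Big\}\ge1,\qquad
\varepsilon=\frac{\mu}{64LH},\qquad
a^2=\frac{\alpha^2\sigma^2}{2\varepsilon}=\frac{8\alpha\sigma^2}{\mu}\min\{1,4\alpha LJ\}.
\]
Let the variables $\alpha n_k$ be independent, equal to $a$ and to $-a$ with probability $\varepsilon$ each, and zero otherwise. Then $\E n_k^2=\sigma^2$, and the noise summand of $F$ is at most $a^2/4$.

Within a round, put $m_j=\E\theta_k^{(t,j)}$ and $\psi_j=\E(\theta_k^{(t,j)})_+$. Neither depends on $k$, and averaging preserves the expectation. Setting the remaining stepsizes of the round to zero in Theorem~\ref{th:convex} shows that the mean iterate has second moment at most $a^2/4$ at every step. Hence $|m_j|\le a/2$. Since $(\theta-\alpha f'(\theta))_+=(1-\alpha L)\theta_+$, keeping only the outcomes $\alpha n_k\in\{0,-a\}$ gives
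\[
\psi_{j+1}\ge(1-2\varepsilon)(1-\alpha L)\psi_j+\varepsilon(m_{j+1}+a)\ge\Big(1-\frac1{2H}\Big)\psi_j+\frac{\varepsilon a}2 .
\]
As $(1-\frac1{2H})^i\ge\frac12$ for integers $0\le i\le H$, we obtain $\psi_j\ge\frac{\varepsilon a}4\min\{j,H\}\ge\frac{\varepsilon aH}4\cdot\frac jJ$.

Now $m_{j+1}=\rho m_j-\alpha(L-\mu)\psi_j$. Both $\rho^{J-j}$ and $j/J$ increase with $j$, so Chebyshev's sum inequality gives $\sum_{j=0}^J\rho^{J-j}j/J\ge(1-\rho^{J+1})/(2\alpha\mu)$. Consequently
\[
-m_{J+1}\ge\rho^{J+1}(-m_0)+(1-\rho^{J+1})\frac{(L-\mu)\varepsilon aH}{8\mu}.
\]
The last fraction is at least $2^{-10}a$. Iterating over rounds and using $R_T\ge(\E\hat\theta^{(T,0)})^2$ yields $\liminf_TR_T\ge2^{-20}a^2$.
\end{proof}

\section{Related Work}\label{sec:related}

The oracle and condition~\eqref{eq:noise} come from Ajalloeian and Stich~\cite{ajalloeian}, who also showed that bias creates an error floor on a single machine. The analysis of Local SGD through a virtual average and a drift bound is due to Stich~\cite{stich}.

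The closest result to Theorem~\ref{th:convex} is Theorem~1 of Khaled, Mishchenko and Richt\'arik~\cite{khaled}. It treats $B=M=0$ with a constant stepsize, by combining a perturbed-iterate recursion with a separate drift lemma. Inequality~\eqref{eq:floor} recovers it with $\mu/2$ in place of $\mu$. When the noise grows with the gradient, the drift depends in turn on the optimization error, and the two recursions become coupled. The finite-sum results of~\cite{khaled} and the framework of Gorbunov et al.~\cite{gorbunov} handle this with stepsize limits that shrink with the length of a round. Growing noise is also studied in~\cite{spiridonoff}. In our proof it contributes only the term $2MLD$.

A second known route analyzes each client alone and applies Jensen's inequality; see the discussion of one-shot averaging in~\cite{khaled}, and~\cite{woodworth}. It is short, but it yields no gain from $Q$. The recent work of Patel et al.~\cite{patel}, which treats Lipschitz gradient differences between clients, follows the two routes in separate analyses. The routes correspond to fixing $\lambda=0$ and $\lambda=1$ in~\eqref{eq:phi}. Letting $\lambda$ move between these values gives both bounds from the one inequality~\eqref{eq:step}.

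Adding a consensus error to a Lyapunov function is common in decentralized optimization. Weights defined backwards from zero at the end of an epoch appear in the analysis of SVRG by Reddi et al.~\cite{reddi}. What we add is the capped weight for Local SGD, together with the factor $1-\lambda$ that makes the cap admissible. We are not aware of an earlier use of this combination.

That noise can move Local SGD away from the optimum, however many clients take part, was shown by Woodworth et al.~\cite{woodworth} and made sharp by Glasgow, Yuan and Ma~\cite{glasgow}. Our piecewise quadratic examples use their mechanism.

\end{document}
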